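# A Factorial Law for Randomized Colorless Tasks with Enough Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized coordinated attack shows that an unsolvable problem can be solved in a bounded number of rounds with a small probability of error. Tight bounds of this kind have concerned agreement on a single value, where chains of indistinguishable executions suffice. Knight, Lehnherr and Rajsbaum recently asked about other tasks, such as set agreement.

We show that, with enough processes, the optimal error of a finite colorless task depends, up to constant factors, on one integer: the dimension $k$ of its first topological obstruction. In the iterated immediate snapshot model, against an adversary that does not see the coins, the optimal error after $R$ rounds is $\Theta((k+1)!^{-R})$ whenever there are $n\ge 2^{k+1}-1$ processes. For $n=k+1$ it is $\Theta(F_n^{-R})$, where $F_n$ counts the ordered partitions of an $n$-set. For $(n-1)$-set agreement it is exactly $F_n^{-R}$. For intermediate $n$ we prove bounds that do not match in general, but they settle all colorless tasks for $n\le4$. In nonsplit dynamic networks with $n\ge 3^{k+1}$, the optimal error is $\Theta(2^{-kR})$.

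Hidden constants depend on $n$ and the task. These upper bounds use only private coins, and the lower bounds allow a shared coin.

## 1 Introduction

Varghese and Lynch [18] determined, almost exactly, how the probability of disagreement in coordinated attack decreases with the number $R$ of rounds. Knight, Lehnherr and Rajsbaum [14] closed the remaining gap and placed the problem in a general framework for bounded randomized computation. They also proved a lower bound of $\Omega(3^{-R})$ for coordinated attack in the iterated immediate snapshot model ($\mathcal{IIS}$).

The first research direction they propose is to treat other tasks, including set agreement. The bounded randomized version of $k$-set agreement has the following requirements.

- **Validity:** Every decision is an input that the deciding process has heard of.
- **Randomized agreement:** For every choice of inputs and communication graphs, more than $k$ values are decided with probability at most $\epsilon$.
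- **Termination:** Every process decides after $R$ rounds.

For $k=1$, decision probabilities change slowly along a chain of indistinguishable executions, so the length of a chain bounds $\epsilon$. For $k\ge2$, chains must be replaced by $k$-dimensional families of executions, and length by volume. The difficulty is to find the smallest such family, together with an algorithm that matches it. The family behind the classical impossibility proof turns out to be exponentially too large as soon as $n>k+1$.

We study this question for all finite colorless tasks. Each has an *obstruction dimension* $k$, the least number of crashes that makes it deterministically unsolvable in a sufficiently large read/write system. The contributions, for finite $k$, are:

1. **A factorial law.** In $\mathcal{IIS}$ with $n\ge2^{k+1}-1$, every such task has optimal error $\Theta((k+1)!^{-R})$.
2. **The rate for $n=k+1$.** It is $\Theta(F_n^{-R})$, where $F_2,F_3,F_4,\dots=3,13,75,\dots$. For $(n-1)$-set agreement, private coins achieve exactly the optimum $F_n^{-R}$.
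3. **Bounds for intermediate $n$.** The factorial law fails whenever $k<n\le2k$. For $n=4$ and $k=2$ the optimal error is $\Theta(9^{-R})$.
4. **A second model.** In nonsplit networks with $n\ge3^{k+1}$, the optimal error is $\Theta(2^{-kR})$.

The table lists the base $\lambda$ of the optimal error $\Theta(\lambda^{-R})$ in $\mathcal{IIS}$. A dash means that the error is eventually zero.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $n=2$ | 3 | – | – |
| $n=3$ | 2 | 13 | – |
| $n=4$ | 2 | 9 | 75 |
| $n\ge15$ | 2 | 6 | 24 |

Apart from $(n,k)=(4,2)$, we do not determine the base for $k+2\le n\le 2^{k+1}-2$.

The main construction names processes by the nonzero vectors of $\mathbb F_2^{k+1}$. It gives each face of a simplex its own process, in a way that can be renewed after every round. This realizes the iterated barycentric subdivision by executions of processes with distinct names, without losing a round.

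Section 2 describes the models. Section 3 gives one tool for lower bounds and one for upper bounds. Section 4 applies them, and Section 5 lists open problems. The longer proofs are in the Appendix.

### Additional Related Work

Chain arguments for bounded randomized consensus also appear in Chor, Merritt and Shmoys [7] and in Attiya and Censor-Hillel [2]. Our rates for $k=1$ mirror the optimal rates for approximate agreement, due to Hoest and Shavit [13] for immediate snapshots and to Függer, Nowak and Schwarz [9] for dynamic networks. The contribution here concerns $k\ge2$.

Earlier work on randomized set agreement, such as [4], studies expected running time. We know of no earlier tight bound on its error after $R$ snapshot rounds. Fraigniaud, Patt-Shamir and Rajsbaum [8] also seek a topological theory of randomized computation. They study consensus with deterministic algorithms and random links.

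We borrow several ingredients. Algorithm A, and the idea of letting coins travel with a value, are due to Aspnes [1], who analyzed the algorithm for consensus. Mapping a subdivided simplex into the executions is standard in deterministic lower bounds [6, 10, 12], and we combine it with Yao's averaging argument. Lemma 4 uses the midpoint algorithm of Charron-Bost, Függer and Nowak [5]. The nonsplit algorithm rounds its output with Broder's min-wise sampling [3].

## 2 Operational and topological models

### 2.1 Operational model

We use the dynamic graph model of [14], with processes $N=\{1,\dots,n\}$.

**Communication.** In each round, messages are delivered along a directed graph with a loop at every process. The graph belongs to a fixed set, the *communication pattern*.

In $\mathcal{IIS}$, the graphs are given by the ordered partitions $B_1|\cdots|B_m$ of $N$. A process in block $B_i$ hears exactly $B_1\cup\dots\cup B_i$. We write $F_j$ for the number of ordered partitions of a $j$-set, with $F_0=1$.

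A graph is *nonsplit* if any two processes hear a common process. Every graph of $\mathcal{IIS}$ is nonsplit.

**Executions.** An execution $\alpha=(I,G)$ consists of an input $I(p)$ for each process and a sequence $G$ of $R$ graphs. The *view* of $p$ is initially $(p,I(p))$. After each round it becomes $(p,U)$, where $U$ is the set of previous views of the processes that $p$ hears. For a view or set of views $U$, let $\mathrm{val}(U)$ be the set of inputs that appear in it.

**Decisions.** Each process has a private random string, which it forwards with its input. Its decision depends on its final view and on the strings it has received. With a *shared coin*, decisions may also depend on one string known to everybody. In both cases, fixing all strings yields a function $\delta$ from views to decisions.

**Adversary.** The adversary chooses $\alpha$ knowing the protocol, but not the random strings.

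### 2.2 Topological model

**Complexes.** All complexes are finite and simplicial. We write $|K|$ for the realization of $K$, $\mathrm{skel}^jK$ for its $j$-skeleton, and $\mathrm{Bary}\,K$ for its barycentric subdivision. The simplices of $\mathrm{Bary}\,K$ are the chains of simplices of $K$. Coloring a vertex of $\mathrm{Bary}\,K$ by the dimension of the simplex it represents is a proper coloring. A *facet* is a maximal simplex.

**Tasks.** A colorless task is a triple $\mathcal T=(\mathcal I,\mathcal O,\Delta)$. Here $\Delta$ assigns to each simplex of $\mathcal I$ a nonempty subcomplex of $\mathcal O$, and $\Delta(\tau)\subseteq\Delta(\sigma)$ whenever $\tau\subseteq\sigma$. The inputs of an execution must form a simplex of $\mathcal I$.

A continuous map $g$ is *carried by* $\Delta$ if $g(|\sigma|)\subseteq|\Delta(\sigma)|$ for every simplex $\sigma$ of its domain. If $K$ subdivides a subcomplex of $\mathcal I$ and $\tau\in K$, then $\mathrm{car}(\tau)$ is the smallest simplex of $\mathcal I$ that contains $|\tau|$.

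**Definition 1.** The *obstruction dimension* of $\mathcal T$ is the least $k$ for which no continuous map $|\mathrm{skel}^k\mathcal I|\to|\mathcal O|$ is carried by $\Delta$. It is $\infty$ if there is no such $k$.

Always $k\ge1$. For $t<n$, the task has a deterministic $t$-resilient read/write protocol exactly when $t<k$ [10, Chapter 5].

**Example 2.** In $k$-set agreement, $\mathcal I$ is a full simplex on at least $k+1$ values and $\Delta(\sigma)=\mathrm{skel}^{k-1}\sigma$. Its obstruction dimension is $k$, by Sperner's lemma. Loop agreement with a noncontractible loop has obstruction dimension 2 [11]. Simplex agreement on a triangulated $d$-sphere has obstruction dimension $d+1$, by a theorem of Rybicki and Verbitsky [17].

**Protocol complex.** The vertices of $\mathcal P_R$ are the $R$-round views. A set $U$ of views is a simplex if they all occur in one execution. That execution can be chosen with all inputs in $\mathrm{val}(U)$, by changing the inputs of the processes not mentioned in $U$.

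## 3 Task solvability

**Error.** The decisions in an execution are *correct* if every nonempty set $U$ of its final views satisfies $\delta(U)\in\Delta(\mathrm{val}(U))$. The error of a protocol is the maximum, over executions, of the probability of incorrect decisions.

Let $\epsilon(R)$ be the infimum of the error over $R$-round protocols with private coins. Let $\epsilon^{\rm sh}(R)\le\epsilon(R)$ be the infimum with a shared coin.

One could instead require the condition only for the set of all $n$ views. By the last observation of Section 2 and a union bound, this changes the error by a factor of at most $2^n$.

**Fillings.** Let $\mathcal T$ have finite obstruction dimension $k$. An *$R$-round filling* is a subdivision $K$ of $\mathrm{skel}^k\mathcal I$, together with a simplicial map $f:K\to\mathcal P_R$ such that
$$\mathrm{val}(f(v))\subseteq\mathrm{car}(v)\quad\text{for every vertex }v. \tag{1}$$
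Its *size* is the number of facets of $K$. For $k=1$, a filling is a collection of indistinguishability chains.

**Lemma 3.** If there is an $R$-round filling of size $M$, then $\epsilon^{\rm sh}(R)\ge1/M$.

*Proof.* For each facet $\tau$ of $K$, choose an execution containing $f(\tau)$. Suppose that some $\delta$ is correct in all of them. Then every simplex $\rho$ of $K$ satisfies
$$\delta(f(\rho))\in\Delta(\mathrm{val}(f(\rho)))\subseteq\Delta(\mathrm{car}(\rho)).$$
So $\delta\circ f$ is a simplicial map whose realization is carried by $\Delta$, contrary to Definition 1. Hence every choice of random strings fails in one of the $M$ executions, and their error probabilities sum to at least 1. ∎

**Tokens.** For upper bounds, each process creates a *token* containing its name, its input and its random string. Our algorithms first reduce the number of tokens. They then finish deterministically, using the following form of approximate agreement.

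**Lemma 4.** Let all graphs be nonsplit, and let each process start with an item in $\{1,\dots,m\}$. In $r$ rounds, each process $p$ can deterministically compute a probability vector $x_p$ on the items such that:

- $x_p$ is supported on items that $p$ has heard of;
- its entries are multiples of $2^{-r}$;
- $|x_p(i)-x_q(i)|\le2^{1-r}$ for all $p,q,i$.

**Lemma 5.** Let all graphs be nonsplit, and let $\mathcal T$ have obstruction dimension at least $j$, where $1\le j<\infty$. There is a constant $c$ with the following property. Suppose that after $r$ rounds each process adopts a token it has heard of, and that in every execution more than $j$ tokens are adopted with probability at most $\eta$. Then $\epsilon(r+c)\le\eta$.

*Proofs.* See Appendix A.

## 4 Applications

Sections 4.1–4.3 concern $\mathcal{IIS}$.

### 4.1 Algorithms

In each round, every process sends the token it holds and adopts one of the tokens it receives. A token *survives* the round if somebody adopts it, and it is *alive* while somebody holds it.

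Each round uses fresh, independent random choices. A choice indexed by a set $S$ of tokens is stored in the token of $S$ with the smallest name. Every process that receives all of $S$ therefore knows this choice, and private coins suffice. Priorities are uniform in $[0,1]$. Finitely many bits approximate them with arbitrarily small extra error.

**Algorithm A** (Aspnes [1]). Each token has a random priority for each round. Adopt the received token of highest priority.

For $k+1$ tokens to survive together, their priorities must increase in the order in which the adversary reveals them. This is the source of the factorial.

**Lemma 6.** Under Algorithm A, more than $k$ tokens survive $r$ rounds with probability at most $\binom n{k+1}(k+1)!^{-r}$.

When only one token needs to be eliminated, the adversary can be forced to guess a whole ordered partition.

**Algorithm B.** For each round and each nonempty set $S$ of tokens, choose a nonempty $L(S)\subseteq S$ with
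$$\Pr[L(S)=L]=F_{|S|-|L|}/F_{|S|}.$$
This is the distribution of the last block of a uniform ordered partition of $S$. A process that holds $a$ and receives the set $S$ acts as follows:

- if $a\in L(S)$, it adopts the cyclic successor of $a$ in $L(S)$, in the order of names;
- otherwise, it adopts the first token of $L(S)$.

**Lemma 7.** Under Algorithm B, all $n$ tokens survive $r$ rounds with probability at most $F_n^{-r}$.

With few processes, some tokens must have a single holder. Two further algorithms exploit this.

**Lemma 8.** (a) If $k<n\le2k$, there are $\lambda>(k+1)!$ and an algorithm under which more than $k$ tokens survive $r$ rounds with probability $O(\lambda^{-r})$.

(b) If $n=4$, there is an algorithm under which more than two tokens survive $r$ rounds with probability $O(9^{-r})$.

*Proofs.* See Appendix B.

### 4.2 Lower bounds

Barycentric subdivision cuts a $k$-simplex into $(k+1)!$ pieces, which matches Lemma 6. It describes a round of a protocol that ignores process names. General protocols can use names, and Lemmas 7 and 8 show that they sometimes beat the factorial rate. The next lemma, which is the main step, shows that enough additional processes remove this advantage.

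**Lemma 9.** Let $K_0$ subdivide a subcomplex of $\mathcal I$, let its vertices be properly colored with $d$ colors, and let $n\ge2^d-1$. For every $R$ there is a simplicial map $f:\mathrm{Bary}^RK_0\to\mathcal P_R$ satisfying (1). Moreover, for each vertex $v$ of $K_0$ the view $f(v)$ mentions only one process, and different colors give different processes.

*Proof.* See Appendix B.

To see the idea, consider an edge whose ends are views of processes $p$ and $q$. In the next round, the ends become the views in which $p$ and $q$ each hear only themselves. The midpoint must be compatible with both, so we give it to a third process $z$ that hears everybody. To repeat the step, the half edge $pz$ uses $q$ as its third process, and the half edge $zq$ uses $p$.

If $p,q,z$ are the nonzero vectors of $\mathbb F_2^2$, the third process is always the sum of the other two. In higher dimensions we likewise assign to each face the sum of its vertices.

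For fewer processes we use larger fillings.

**Lemma 10.** Let $\mathcal T$ have finite obstruction dimension $k$. If $n\ge k+1$, it has $R$-round fillings of size $O(F_{k+1}^R)$, and of size $F_{k+1}^R$ when $\mathcal I$ is a $k$-simplex. If $n\ge k+2$, it has $R$-round fillings of size $O(((k+1)F_k)^R)$.

*Proof.* See Appendix B.

### 4.3 The optimal error

**Theorem 11.** Fix $n$ and a finite colorless task with obstruction dimension $k$. In $\mathcal{IIS}$, the following hold for $\epsilon(R)$, and equally for $\epsilon^{\rm sh}(R)$.

1. If $n\le k$, then $\epsilon(R)=0$ for all large $R$.
2. If $n=k+1$, then $\epsilon(R)=\Theta(F_n^{-R})$.
3. If $n\ge2^{k+1}-1$, then $\epsilon(R)=\Theta((k+1)!^{-R})$.
4. If $n\ge k+2$, then $\epsilon(R)=\Omega(((k+1)F_k)^{-R})$ and $\epsilon(R)=O((k+1)!^{-R})$.
5. If $k<n\le2k$, then $\epsilon(R)=O(\lambda^{-R})$ for some $\lambda>(k+1)!$. If $n=4$ and $k=2$, then $\epsilon(R)=\Theta(9^{-R})$.

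*Proof.* Part 1 is Lemma 5 with $j=n$ and $r=0$. The other upper bounds follow from Lemma 5 with $j=k$ and Lemmas 6–8.

For the lower bound in part 3, apply Lemma 9 to $K_0=\mathrm{Bary}(\mathrm{skel}^k\mathcal I)$ with $d=k+1$. This gives fillings of size $O((k+1)!^R)$, and Lemma 3 applies. The other lower bounds follow from Lemmas 3 and 10, noting that $3F_2=9$. ∎

For example, loop agreement tasks fall into infinitely many classes under deterministic reductions [11]. Yet all unsolvable ones have the same optimal error, $\Theta(6^{-R})$, once $n\ge7$.

For set agreement the bounds are explicit.

**Theorem 12.** Consider $k$-set agreement on at least $k+1$ values in $\mathcal{IIS}$, and let $R\ge0$.

1. If $n=k+1$, then $\epsilon(R)=\epsilon^{\rm sh}(R)=F_n^{-R}$.
2. If $n\ge2^{k+1}-1$, then
$$(k+1)!^{-R}\le\epsilon^{\rm sh}(R)\le\epsilon(R)\le\binom n{k+1}(k+1)!^{-R}.$$
The first inequality is an equality when there are exactly $k+1$ values.

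*Proof.* For the lower bounds, restrict the inputs to $k+1$ values. Apply Lemma 3 with Lemma 10 in part 1, and with Lemma 9 for $K_0=\mathcal I$ in part 2.

For the upper bounds, run Algorithm B or A and decide the input in the final token. With a shared coin and $k+1$ values, use the values themselves as tokens, with shared priorities. The union bound in the proof of Lemma 6 then has a single term. ∎

**Remark.** The proofs have three further consequences.

- Theorem 11(3) also holds for iterated atomic snapshots. That model contains $\mathcal{IIS}$, and Lemma 6 needs only that the received sets are nested.
- The lower bounds apply to the probability that an always correct protocol has not finished after $R$ rounds, since such a protocol can be cut off there.
- Two-process equality negation, another task mentioned in [14], has optimal error $\Theta(3^{-R})$. Its inputs are in $\{0,1,2\}$, and the binary outputs must be equal exactly when the inputs differ. After Algorithm B, a process holding its own token decides 0. A process holding the other token decides 0 exactly when the inputs differ. Conversely, every $\delta$ fails in one of the $9\cdot3^R$ executions, because the task is not wait-free solvable [16].

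### 4.4 Nonsplit networks

The obstruction dimension also governs the error in nonsplit networks. Here the adversary can run several chains in parallel, one in each coordinate. This gives a filling by cubes, each of which splits into $2^k$ cubes per round.

**Theorem 13.** Let the communication pattern consist of nonsplit graphs and contain every graph in which some process is heard by all. Fix a finite colorless task with finite obstruction dimension $k$, and fix $n\ge3^{k+1}$. Then $\epsilon(R)$ and $\epsilon^{\rm sh}(R)$ are both $\Theta(2^{-kR})$.

*Proof.* See Appendix B.

## 5 Conclusion

In both models, once there are enough processes, a colorless task with obstruction dimension $k$ has the same optimal error as $k$-set agreement, up to constant factors. The rate is the growth rate of the smallest fillings: $(k+1)!$ for snapshots and $2^k$ for nonsplit networks. A shared coin does not change it.

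Two questions about $\mathcal{IIS}$ remain open. The least $n$ for which the factorial law holds lies between $2k+1$ and $2^{k+1}-1$, and we do not know its value for $k\ge2$. Below that value, we do not know in general whether the rate depends only on $n$ and $k$. The first open case is $n=5$, $k=2$.

## References

1. J. Aspnes. Faster randomized consensus with an oblivious adversary. *Distributed Computing* 28, 2015.
2. H. Attiya, K. Censor-Hillel. Lower bounds for randomized consensus under a weak adversary. *SIAM J. Comput.* 39, 2010.
3. A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
4. K. Censor-Hillel. Multi-sided shared coins and randomized set-agreement. *SPAA*, 2010.
5. B. Charron-Bost, M. Függer, T. Nowak. Fast, robust, quantizable approximate consensus. *ICALP*, 2016.
6. S. Chaudhuri, M. Herlihy, N. Lynch, M. Tuttle. Tight bounds for $k$-set agreement. *J. ACM* 47, 2000.
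7. B. Chor, M. Merritt, D. Shmoys. Simple constant-time consensus protocols in realistic failure models. *J. ACM* 36, 1989.
8. P. Fraigniaud, B. Patt-Shamir, S. Rajsbaum. Consensus with stochastic broadcast. arXiv:2608.27336, 2026.
9. M. Függer, T. Nowak, M. Schwarz. Tight bounds for asymptotic and approximate consensus. *J. ACM* 68, 2021.
10. M. Herlihy, D. Kozlov, S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.
11. M. Herlihy, S. Rajsbaum. A classification of wait-free loop agreement tasks. *Theor. Comput. Sci.* 291, 2003.
12. M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46, 1999.
13. G. Hoest, N. Shavit. Toward a topological characterization of asynchronous complexity. *SIAM J. Comput.* 36, 2006.
14. S. Knight, D. Lehnherr, S. Rajsbaum. An epistemic analysis of random coordinated attack. arXiv:2606.17860, 2026.
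15. D. Kozlov. Chromatic subdivision of a simplicial complex. *Homology, Homotopy and Applications* 14, 2012.
16. W.-K. Lo, V. Hadzilacos. All of us are smarter than any of us: nondeterministic wait-free hierarchies are not robust. *SIAM J. Comput.* 30, 2000.
17. J. Rybicki, Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.
18. G. Varghese, N. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Inf. Comput.* 128, 1996.

## A Proofs for Section 3

### Lemma 4

A process with item $a$ keeps numbers $y_0,\dots,y_m$. Initially $y_i=1$ if $a\le i$, and $y_i=0$ otherwise. In each round it replaces each $y_i$ by the midpoint of the smallest and largest values of $y_i$ that it receives.

By induction, after $r$ rounds these numbers are multiples of $2^{-r}$ and satisfy $0=y_0\le\dots\le y_m=1$. Also $y_i=y_{i-1}$ unless the process has heard of item $i$.

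Suppose that all values of $y_i$ lie in $[u,v]$ before a round. Any two processes receive a common value $w$, so both of their new values lie in $[(u+w)/2,(w+v)/2]$. Thus the spread of $y_i$ is at least halved in every round. Put $x_p(i)=y_i-y_{i-1}$. ∎

### Lemma 5

Let $g:|\mathrm{skel}^{j-1}\mathcal I|\to|\mathcal O|$ be continuous and carried by $\Delta$. Let $\mathcal O$ have $m$ vertices, and represent points by barycentric coordinates. By uniform continuity, choose $c$ so that points within $2^{1-c}$ in every coordinate have images that differ by less than $1/m$ in every coordinate.

After adopting tokens, the processes run Lemma 4 for $c$ rounds, using the inputs in their tokens as items. Process $p$ decides a vertex $o_p$ with the largest coordinate in $g(x_p)$. If $g(x_p)$ is undefined, it decides arbitrarily.

Suppose that at most $j$ tokens were adopted. Then every $x_p$ lies in the domain of $g$. The coordinate of $o_p$ in $g(x_p)$ is at least $1/m$, so its coordinate in $g(x_q)$ is positive for every $q$. Hence, for every $q$, all decisions lie in the support of $g(x_q)$, which is a simplex of $\Delta(\mathrm{supp}\,x_q)$.

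The support of $x_q$ consists of inputs that appear in the view of $q$. Since $\Delta$ is monotone, the decisions are correct. ∎

## B Proofs for Section 4

In Lemmas 6–8 we fix an execution. When analyzing a round, we condition on the random choices for all earlier rounds. This fixes the tokens that each process holds and receives, and leaves the distribution of the current choices unchanged.

### Lemma 6

The sets of tokens received in a round are nested. For an alive token $a$, let $S(a)$ be the smallest such set containing $a$. If $a$ survives, it has the highest priority in some received set, and therefore in $S(a)$.

Let $T$ be a set of alive tokens. If all of them survive, then the sets $S(a)$, $a\in T$, are distinct. Moreover, the priorities of $T$ increase in the order given by inclusion of these sets. This order does not depend on the current priorities, so the probability is at most $1/|T|!$.

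Multiply over the $r$ rounds, and sum over the sets $T$ of size $k+1$. ∎

### Lemma 7

Suppose that all $n$ tokens are alive, and identify each process with the token it holds. Let the round be $B_1|\cdots|B_m$, and put $S_i=B_1\cup\dots\cup B_i$ and $S_0=\emptyset$.

If all tokens survive, adoption is a permutation. It maps each $S_i$ into itself, so it permutes each $B_i$. On $B_i$, it agrees with the map $S_i\to S_i$ that Algorithm B prescribes for the received set $S_i$. That map has exactly one cycle, namely $L(S_i)$. Hence $L(S_i)=B_i$ for every $i$, which has probability
$$\prod_{i=1}^m \frac{F_{|S_{i-1}|}}{F_{|S_i|}}=\frac1{F_n}.$$
Multiply over the rounds. ∎

### Lemma 8(a)

We modify Algorithm A. In each round, each set of tokens is *flagged* independently with probability $\eta$. A process that receives a set $S$ with $|S|\ge2$ *deviates* if $S$ is flagged and the token of highest priority in $S$ came only from itself. It then adopts the token of second highest priority.

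Choose $\eta>0$ with $1/(k+2)!+n\eta<1/(k+1)!$. Suppose that $m\ge k+1$ tokens are alive. We bound the probability that all of them survive the round.

*Case 1: $m>k+1$, or fewer than $m$ distinct sets are received.* With probability at least $1-n\eta$, no received set is flagged, and the round is as in Algorithm A. By the proof of Lemma 6, all tokens survive with probability at most $1/(k+2)!+n\eta$.

*Case 2: the received sets are $S_i=\{a_1,\dots,a_i\}$ for $1\le i\le m=k+1$.* Let group $i$ consist of the processes that receive exactly $S_i$. Below, maxima refer to priorities.

A process $z$ in group $i\ge2$ lies in a later block than the processes of group $i-1$. So it receives every token of $S_{i-1}$ from another process. If $z$ deviates, it follows that $\max S_i=a_i$ and that $z$ adopts $\max S_{i-1}$.

Thus every adopted token is $\max S_j$ for some $j$. All tokens can therefore survive only if the priorities of $a_1,\dots,a_{k+1}$ increase, which has probability $1/(k+1)!$. In that event, $a_i$ can be adopted only by a nondeviating process in group $i$ or a deviating process in group $i+1$.

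Since $n\le2k$, some group $i\ge2$ consists of a single process $z$. Any process from which $z$ receives $a_i$ is itself in group $i$, so $z$ receives $a_i$ only from itself. Hence $a_i$ is lost if $S_i$ is flagged and $S_{i+1}$, when it exists, is not. All tokens therefore survive with probability at most $(1-\eta(1-\eta))/(k+1)!$.

In both cases the probability is at most a constant $\rho<1/(k+1)!$. Fewer than $n$ rounds can lose a token. So for $r\ge n$, more than $k$ tokens survive $r$ rounds with probability at most $\binom rn\rho^{r-n}$. Choose $\lambda$ strictly between $(k+1)!$ and $1/\rho$. ∎

### Lemma 8(b)

In each round, for each pair $S$ of tokens, choose $L(S)$ uniformly among its three nonempty subsets. For each larger set $S$, choose $x(S)\in S$ uniformly. A process that receives $m$ messages, with token set $S$, acts as follows.

1. If $|S|=1$, or if $|S|=2$ and $m=4$, it keeps its token.
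2. If $|S|=m=2$, it adopts $t$ when $L(S)=\{t\}$. When $L(S)=S$, it adopts the token it does not hold.
3. If the messages carry $a,a,b$, it adopts the token it does not hold when $L(S)=\{b\}$. Otherwise it adopts $a$.
4. If $|S|\ge3$, it adopts $x(S)$, with one exception. If the messages carry $a,a,b,c$, with $x(S)=c$ and $L(\{a,b\})=\{a\}$, then the holder of $c$ adopts $a$.

*Four alive tokens.* If all survive, each block permutes its own tokens, as in Lemma 7. The last block is then the single holder of $x(S)$, where $S$ contains all four tokens. The previous block is the single holder of $x(S')$, where $S'$ contains the other three. This has probability at most $1/12$.

*Three alive tokens.* Let $u,v$ hold $a$, let $p$ hold $b$, and let $q$ hold $c$. Put $x=x(\{a,b,c\})$ and $L=L(\{a,b,c\}\setminus\{x\})$. The pair $(x,L)$ takes nine equally likely values. We show that each ordered partition lets all three tokens survive for at most one of these values, whatever the other random choices are.

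Call a process *early* if it receives at most two distinct tokens. The token sets of early processes are nested, so they lie in a common pair. Apart from the exception in rule 4, only early processes adopt a token other than $x$.

Suppose $x=a$. Early processes must adopt both $b$ and $c$, so $p$ and $q$ strictly precede $u$ and $v$. By rules 1 and 2, the partition must begin with $p|q$ if $L=\{c\}$, with $q|p$ if $L=\{b\}$, and with $pq$ if $L=\{b,c\}$.

Suppose $x=c$. An early process must adopt $b$. Either an early process also adopts $a$, or the exception applies and $q$ is in the last block. In both cases the early processes are exactly those before the block of $q$. Moreover, $p$ strictly precedes $q$, and one of $u,v$ is no later than $q$. Rules 1–4 leave the following partitions, up to exchanging $u$ and $v$:

- If $L=\{a\}$: $\;p|u|q|v,\quad p|u|qv,\quad p|quv$.
- If $L=\{a,b\}$: $\;pu|q|v,\quad pu|qv,\quad pu|v|q,\quad p|u|v|q,\quad p|uv|q$.
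- If $L=\{b\}$: $\;u|p|q|v,\quad u|p|qv,\quad u|p|v|q,\quad u|pv|q,\quad puv|q$.

In the first line, $b$ survives only if $p$ is first and alone. Also $c$ is lost if $q$ is last and alone, and $a$ is lost in $p|qu|v$. In the other two lines the exception does not apply, and the early processes are $\{p,u\}$ or $\{p,u,v\}$. The lists give those of their ordered partitions under which both $a$ and $b$ are adopted.

The three lists are disjoint. The case $x=b$ is symmetric, with $p$ and $q$ exchanged. The order conditions found for $x=a$, $x=b$ and $x=c$ exclude one another. So three tokens all survive with probability at most $1/9$.

Summing over the round in which the first token is lost, more than two tokens survive $r$ rounds with probability at most
$$12^{-r}+\sum_{j=0}^{r-1}12^{-j}\,9^{-(r-1-j)}=O(9^{-r}).\qquad∎$$

### Lemma 9

Identify $2^d-1$ of the processes with the nonzero vectors of $\mathbb F_2^d$. An *$r$-round scheme* on a subdivision $K$ of $K_0$ assigns a vector $\ell(v)$ to each vertex and an $r$-round view $w(\sigma)$ to each nonempty simplex. Writing
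$$\ell(\sigma)=\sum_{v\in\sigma}\ell(v),\qquad W(\sigma)=\{w(\tau):\emptyset\ne\tau\subseteq\sigma\},$$
we require the following for every $\sigma\in K$.

- **(S1)** The vectors $\ell(v)$, $v\in\sigma$, are linearly independent.
- **(S2)** $w(\sigma)$ is a view of process $\ell(\sigma)$, and $\mathrm{val}(w(\sigma))\subseteq\mathrm{car}(\sigma)$.
- **(S3)** $W(\sigma)$ is a simplex of $\mathcal P_r$.

By (S1), distinct nonempty faces of $\sigma$ are assigned distinct processes. We construct an $r$-round scheme on $\mathrm{Bary}^rK_0$ by induction on $r$.

**Base case.** Let $\ell(v)$ be the basis vector indexed by the color of $v$. Let $w(\sigma)$ be the initial view of process $\ell(\sigma)$ with some input from $\mathrm{car}(\sigma)$. Then (S1) and (S2) hold. The views in $W(\sigma)$ belong to distinct processes and have inputs in $\mathrm{car}(\sigma)$, which gives (S3).

**Inductive step.** Let $(\ell,w)$ be an $r$-round scheme on $K$. Give the vertex $\sigma$ of $\mathrm{Bary}\,K$ the vector $\ell'(\sigma)=\ell(\sigma)$.

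A simplex of $\mathrm{Bary}\,K$ is a chain $C=(\sigma_1\subsetneq\dots\subsetneq\sigma_m)$. Let $D(C)$ be the symmetric difference of its members. With $\sigma_0=\emptyset$, we have
$$\ell'(C)=\ell(D(C)),\qquad \sigma_m\setminus\sigma_{m-1}\subseteq D(C)\subseteq\sigma_m. \tag{2}$$
Thus $\ell'(C)\ne0$ for every nonempty chain. Over $\mathbb F_2$, this proves (S1). Define
$$w'(C)=\big(\ell'(C),\,W(\sigma_m)\big).$$
The inputs appearing here lie in $\mathrm{car}(\sigma_m)=\mathrm{car}(C)$.

It remains to find one execution in which $w'(C')$ occurs for every nonempty subchain $C'$ of $C$. Take an $r$-round execution containing $W(\sigma_m)$. Add a round whose first $m$ blocks are
$$B_i=\{\ell(\tau):\tau\subseteq\sigma_i,\ \tau\not\subseteq\sigma_{i-1}\},\qquad 1\le i\le m.$$
These sets are nonempty and disjoint. Any remaining processes form a last block. A process in $B_i$ then receives exactly $W(\sigma_i)$.

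Let $\sigma_i$ be the largest member of $C'$. Its other members are contained in $\sigma_{i-1}$, so (2) gives $\sigma_i\setminus\sigma_{i-1}\subseteq D(C')\subseteq\sigma_i$. Hence process $\ell'(C')$ lies in $B_i$, and its new view is $w'(C')$. This proves (S2) and (S3).

Finally, put $f(v)=w(\{v\})$ in the $R$-round scheme. This map is simplicial by (S3), and it satisfies (1) by (S2). For a vertex $v$ of $K_0$, each step replaces its view $h$ by $(\ell(v),\{h\})$. So $f(v)$ mentions only the process $\ell(v)$. ∎

### Lemma 10

Start from $K_0=\mathrm{Bary}(\mathrm{skel}^k\mathcal I)$, or from $K_0=\mathcal I$ if $\mathcal I$ is a $k$-simplex. Color $K_0$ properly with $k+1$ process names. Map each vertex $v$ to an initial view of its process with an input from $\mathrm{car}(v)$. This is a 0-round filling that is injective on each simplex. We show how to extend any such filling $(K,f)$ by one round.

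**The case $n\ge k+1$.** Take the standard chromatic subdivision of $K$, which is a subdivision by [15]. It has a vertex $(v,\tau)$ in the interior of $\tau$ for each $v\in\tau\in K$. Its top-dimensional simplices in $\tau$ correspond to the ordered partitions $\tau_1|\cdots|\tau_m$ of $\tau$. The vertices of such a simplex are the pairs $(v,\tau_1\cup\dots\cup\tau_i)$ with $v\in\tau_i$.

Map $(v,\tau)$ to $(p,f(\tau))$, where $p$ is the process of $f(v)$. Given an ordered partition of $\tau$, take an execution containing $f(\tau)$. Add a round with the corresponding blocks, followed by a block of all other processes, if any. The required views all occur in this execution. Condition (1) and injectivity are preserved, and the size grows by a factor of at most $F_{k+1}$.

**The case $n\ge k+2$.** Subdivide only $\mathrm{skel}^{k-1}K$ in this way. Replace each $k$-simplex $\sigma$ by the cone over its subdivided boundary.

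Choose an execution $\alpha_\sigma$ that contains $f(\sigma)$ and has all inputs in $\mathrm{car}(\sigma)$. Choose a process $z$ with no view in $f(\sigma)$. Map the apex of the cone to $(z,U)$, where $U$ is the set of all $n$ final views of $\alpha_\sigma$.

A facet of the cone consists of the apex and the simplex of an ordered partition of a $(k-1)$-face of $\sigma$. Extend $\alpha_\sigma$ by that partition, followed by a block of all other processes. This last block contains $z$, so all the required views occur. Again (1) and injectivity are preserved, and the size grows by a factor of at most $(k+1)F_k$. ∎

### Theorem 13

**Upper bound.** Run Lemma 4 for $r$ rounds, with the $n$ tokens as items. Token $i$ carries independent random priorities for the pairs $(i,s)$, $1\le s\le2^r$. Process $p$ forms the set
$$A_p=\{(i,s):1\le s\le2^rx_p(i)\}$$
and adopts the token of the pair with the highest priority in $A_p$. It has heard of all tokens involved, and $A_p$ does not depend on the coins.

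Let $U=\bigcup_pA_p$ and $J=\bigcap_pA_p$. By Lemma 4, $|U|\ge2^r$ and $|U\setminus J|\le2n$. Every chosen pair has priority at least that of every pair in $J$. If more than $k$ tokens are adopted, then at least $k$ chosen pairs rank strictly above all of $J$. So the $k$ highest pairs of $U$ all lie outside $J$. This has probability at most $(2n/2^r)^k$, and Lemma 5 gives $\epsilon(R)=O(2^{-kR})$.

**Lower bound.** We construct a filling of size $O(2^{kR})$.

*A chain.* Apply Lemma 9 to a single edge, with a set $Z$ of three processes, and erase the inputs. This gives views $h(0),\dots,h(2^R)$, any two consecutive ones of which occur under a common sequence of $\mathcal{IIS}$ graphs. The view $h(0)$ mentions only a process $e$, and $h(2^R)$ mentions only a process $e'\ne e$.

*Products.* Identify $3^{k+1}$ of the $n$ processes with $Z^{k+1}$. The *product* of graphs $G^0,\dots,G^k$ on $Z$ lets $z$ hear $z'$ exactly when $z_i$ hears $z_i'$ in $G^i$ for all $i$. Processes outside $Z^{k+1}$ hear everybody, and no process in $Z^{k+1}$ hears them.

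Each $\mathcal{IIS}$ graph has a process heard by all. So a product of such graphs has one too, and it belongs to the pattern.

Under a sequence of product graphs, the view of $z$ without inputs is determined by the views $h_i$ of its coordinates. Indeed, it is $z$ initially, and by induction it is
$$h_0\otimes\dots\otimes h_k=\big(z,\{h_0'\otimes\dots\otimes h_k' : h_i'\text{ is received in the last round of }h_i\}\big).$$
If this view mentions $z'$, then $h_i$ mentions $z_i'$ for every $i$.

*The subdivision.* Color $K_0=\mathrm{Bary}(\mathrm{skel}^k\mathcal I)$ with $0,\dots,k$. Fix an input $\iota(u)\in\mathrm{car}(u)$ for each vertex $u$ of $K_0$. For $y\in|K_0|$, let $b_i(y)$ be the total barycentric weight of $y$ on vertices of color $i$, and put
$$x(y)=2^R\,b(y)/\max_ib_i(y).$$
This maps each simplex $\sigma$ of $K_0$ homeomorphically onto
$$\{x\in[0,2^R]^{k+1}:\ \max_ix_i=2^R,\ \ x_i=0\text{ for every color }i\text{ absent from }\sigma\},$$
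which is a union of faces of the cube.

Pull back the standard triangulation of the integer grid, in which a unit $j$-cube consists of $j!$ simplices. The pullbacks agree on common faces, and the inverse of $x$ on each simplex is a central projection. We obtain a subdivision $K$ of $K_0$, with at most $(k+1)!\,2^{kR}$ facets in each facet of $K_0$.

*The map.* Let $y$ be a vertex of $K$, let $\sigma_y$ be the smallest simplex of $K_0$ containing it, and write $x=x(y)$. Define $f(y)$ to be $h(x_0)\otimes\dots\otimes h(x_k)$, with the following inputs. A mentioned process $z$ has input $\iota(u)$, where $u$ is the vertex of $\sigma_y$ with color
$$i(z)=\min\{i:z_i\ne e\}.$$

This is well defined. A mentioned process has $z_i=e$ whenever $x_i=0$, and $z_i=e'$ whenever $x_i=2^R$. So $i(z)$ exists and $x_{i(z)}>0$, which means that $\sigma_y$ has a vertex of that color. Condition (1) holds because $\mathrm{car}(\sigma_y)=\mathrm{car}(y)$.

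Finally, let $\tau$ be a simplex of $K$ inside $\sigma\in K_0$. On the vertices of $\tau$, each coordinate $x_i$ takes one value or two consecutive values. For each $i$, choose a sequence of graphs under which the corresponding views $h(x_i)$ occur, and take the product of these sequences.

Give process $z$ the input $\iota(u)$ if $i(z)$ exists and $\sigma$ has a vertex $u$ of that color. Give all other processes inputs in $\mathrm{car}(\sigma)$. Every view of $f(\tau)$ occurs in this execution.

Thus $(K,f)$ is a filling of size $O(2^{kR})$, and Lemma 3 gives $\epsilon^{\rm sh}(R)=\Omega(2^{-kR})$. ∎
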